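# Sharp learning threshold and convergence radius of the random-features Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random-features Hopfield model, $N$ neurons use Hebb's rule to store $P$ examples, each the sign of a Gaussian combination of $D$ hidden binary features. Replica calculations predict that with enough examples the features themselves become attractors. We prove this prediction and locate the transition exactly as $N/D$ becomes large. There is an explicit constant $\gamma_c\approx 8.77$ such that for $P/D>\gamma_c$ every feature has a stable state close to it, while for $P/D<\gamma_c$ no stable state is correlated with any feature. At the threshold the overlap jumps from $0$ to about $0.92$. The retrieval dynamics have the same threshold and tolerate any fraction below $1/2$ of random errors in the cue. We also show that mixtures of $L$ features become stable at a sample size of order $LD$, and not before.

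## 1 Introduction

An associative memory stores binary patterns as stable states of a neural network. In Hopfield's construction [12] the couplings are the empirical correlations of the patterns, which are usually modelled as independent. Real data instead share a comparatively small number of features. Negri, Lauditi, Perugini, Lucibello and Malatesta [21] therefore proposed to store the patterns
$$\operatorname{sign}\Big(\sum_{k=1}^D u_{nk}f_k\Big)\in\{\pm1\}^N,\qquad n=1,\dots,P,\tag{1}$$
where the features $f_k\in\{\pm1\}^N$ are random and the coefficients $u_{nk}$ are Gaussian. A linear version had been studied by Mézard [20].

Using the replica method and simulations, they predicted a *learning transition*. If $D/N$ is small and there are enough examples, the features become attractors. This happens although the network never sees a feature, and each example has overlap only of order $D^{-1/2}$ with it. Kalaj et al. [14] further predicted that mixtures of features become attractors, which lets the network retrieve patterns it was never shown. The model is thus a simple candidate explanation of how a local storage rule can learn a representation. To our knowledge neither prediction has been proved.

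The classical rigorous theory treats independent patterns. Exact recall is possible for order $N/\log N$ of them [19]. A small linear number are protected by energy barriers [22] and can be retrieved by the dynamics [16], while retrieval fails at high load [18]. The value $0.138N$ for the capacity [2] comes from the replica method. The formation of prototypes from noisy copies has been studied with tools from statistical mechanics [8, 1, 4], but there each example is strongly correlated with one prototype.

Gaussian equivalence theorems for random features [10, 13] do not settle the question either. They apply to delocalised linear combinations, whereas a stable state may concentrate on any collection of features and examples. Moreover, a model with Gaussian features is rotation invariant and cannot single out the $f_k$.

In this paper we prove that the learning phase exists whenever $D/N$ is below a constant. We also show that its boundary is $P=(\gamma_c+o(1))D$ as $D/N\to0$, where $\gamma_c$ is the minimum of an explicit function of one variable. The lower bound covers all stable states, with no assumption on their form. We then solve the synchronous dynamics exactly in this limit and find that the dynamic and static thresholds coincide. Finally we determine the sample complexity of mixtures up to a constant factor. We do not determine the exact boundary at a fixed positive value of $D/N$.

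The main idea is to study only the part of a state that lies in the Krylov space generated by one feature. This part produces Gaussian noise. Everything else adds an independent symmetric term to the local field, and such a term can only raise the number of examples needed.

Section 2 fixes notation. Section 3 treats single features and Section 4 treats mixtures. Section 5 lists numerical values, and Section 6 compares the results with earlier work. The proof for the dynamics and the technical lemmata are in the appendices.

## 2 Notations and Conventions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\circ$ for the entrywise product. Scalar functions act entrywise on vectors. The letter $Z$ denotes a standard Gaussian variable, and $\kappa=\sqrt{2/\pi}$.

A **state** is a vector $s\in\{\pm1\}^N$. The **distance** between two states is the fraction of entries in which they differ, and their **overlap** is $\langle s,s'\rangle/N$. An event holds **with high probability** if its probability tends to one as $D\to\infty$, uniformly over the stated range of $N$ and $P$.

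Let $e(z)=\operatorname{erf}(z/\sqrt2)$. For $z,y>0$ and $0<\vartheta<1$ define
$$\theta(z)=\frac{ze'(z)}{e(z)},\qquad K(y,\vartheta)=\frac{y+\vartheta^2}{(1-\vartheta)^2}+\Big(\frac\pi2-1\Big)y,\qquad \Gamma(z)=K\big(z^2,\theta(z)\big).\tag{2}$$
The function $K$ increases in both arguments. By Lemma B.1, $\Gamma$ is strictly convex in $z^2$ and diverges at $0$ and $\infty$. The **critical ratio** is
$$\gamma_c=\min_{z>0}\Gamma(z)\approx8.77 .$$
For $\gamma\ge\gamma_c$ let $z_*(\gamma)$ be the largest solution of $\Gamma(z)=\gamma$, and put $\mu_*(\gamma)=e(z_*(\gamma))$. For $\gamma<\gamma_c$ put $\mu_*(\gamma)=0$.

## 3 Learning Features via Hebb's Rule

### 3.1 Signal Model

Let $F\in\{\pm1\}^{N\times D}$ be uniformly random, with columns $f_k$ and rows $x_i$. Independently, let $U\in\mathbb R^{P\times D}$ have independent $\mathcal N(0,1/D)$ entries and rows $u_n$. With $\xi(x)=\operatorname{sign}(Ux)$, the vector $\xi(x_i)$ lists the values of neuron $i$ in the examples (1). Hebb's rule sets
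$$W_{ij}=\tfrac1N\langle\xi(x_i),\xi(x_j)\rangle\quad(i\ne j),\qquad W_{ii}=0 .$$

**Algorithm 3.1 (retrieval, one iteration).** Given a state $s$:

- compute the local fields $Ws$;
- output $\operatorname{sign}(Ws)$, leaving $s_i$ unchanged if its field is zero.

We write $\mathbb E_N$ for the average over the neurons. For functions of $x$, the symbol $\mathbb E$ denotes the average over uniform $x\in\{\pm1\}^D$ with $U$ fixed, and $x(k)$ is the $k$-th coordinate. The overlaps of a state with the examples and with the features are
$$m(s)=\mathbb E_N[s\,\xi]\in\mathbb R^P,\qquad \mu(s)=\mathbb E_N[s\,x]\in\mathbb R^D .$$
The energy and the local fields are then
$$H(s)=-\frac{s^\top Ws}{2N}=-\frac{\|m(s)\|^2}2+\frac P{2N},\qquad (Ws)_i=\langle m(s),\xi(x_i)\rangle-\frac PNs_i .\tag{3}$$
In the spirit of [22], we ask a memory to withstand changes to a positive fraction of the neurons.

**Definition.** A state is **$r$-stable** if no state within distance $r$ of it has lower energy.

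Up to the term $P/N$, one iteration maps $m$ to the signed mean $\mathbb E_N[\operatorname{sign}\langle m,\xi\rangle\,\xi]$. As in $\ell_1$ principal component analysis [17] and in iterative thresholding and signal means [24], we view this step as an ascent on an $\ell_1$ **response**. Put
$$\Psi_N(m)=\mathbb E_N|\langle m,\xi\rangle|,\qquad \Phi_N(m)=\Psi_N(m)-\tfrac12\|m\|^2 .$$
Every state satisfies
$$\langle m(s),w\rangle\le\Psi_N(w)\ \text{ for all }w,\qquad\text{hence}\qquad \Phi_N(m(s))\ge\tfrac12\Psi_N(m(s))\ge\tfrac12\|m(s)\|^2 .\tag{4}$$

We split the examples into a linear part and a residual, $\xi(x)=\kappa Ux+R(x)$. Let $b_k$ be the $k$-th column of $\kappa U$. For a set $I$ of features, let $U_{I^c}$ be $U$ with the columns in $I$ set to zero. For continuous functions $q=(q_k)_{k\in I}$ define
$$\Sigma_I=\kappa^2U_{I^c}U_{I^c}^\top+(1-\kappa^2)\mathrm{Id},\qquad \delta(q)=\sum_{k\in I}q_k(\Sigma_I)b_k .$$

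Suppose that $P/D\to\gamma\in(0,\infty)$, and put $\beta=\kappa^2\gamma$. The limiting spectral law $\nu$ of $\Sigma_I$ is the image under $t\mapsto1-\kappa^2+\kappa^2t$ of the Marchenko–Pastur law with ratio $\gamma$. Its density vanishes like a square root at the upper edge $\lambda_+=1-\kappa^2+\kappa^2(1+\sqrt\gamma)^2$. Integrals without a stated measure are taken with respect to $\nu(d\lambda)$. For $\zeta>\lambda_+$ set
$$J_l(\zeta)=\beta\int(\zeta-\lambda)^{-l},\qquad v(\zeta)=\zeta J_2-J_1,\qquad y(\zeta)=J_1^2/v(\zeta).\tag{5}$$

To the right of its support, the Marchenko–Pastur law has a Stieltjes transform $g(t)$ satisfying $t=1/g+1/(1-\gamma g)$, see [3]. Hence $J_1$ is a decreasing bijection onto $(0,\sqrt\gamma/(1+\sqrt\gamma))$, and
$$\zeta=1-\kappa^2+\kappa^2\Big(\frac\gamma{J_1}+\frac1{1-J_1}\Big).$$
Differentiating and using $J_2=-J_1'$ gives
$$\frac1{J_2}=\kappa^2\Big(\frac{\gamma}{J_1^2}-\frac1{(1-J_1)^2}\Big),\qquad \frac{v(\zeta)}{J_2}=1-\kappa^2+\frac{\kappa^2}{(1-J_1)^2}.$$
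Dividing these identities, we obtain
$$K\big(y(\zeta),J_1(\zeta)\big)=\gamma .\tag{6}$$
Conversely, $K(y,\vartheta)=\gamma$ forces $\vartheta/(1-\vartheta)<\sqrt\gamma$. So every solution $(y,\vartheta)$ of this equation comes from a unique $\zeta>\lambda_+$.

### 3.2 Stability Analysis

**Theorem 3.2.** *Fix $\varepsilon>0$.*

*(a) There are $r,C>0$ with the following property. If $N\ge CD$ and $P\ge(\gamma_c+\varepsilon)D$, then with high probability there is, for every $k$, an $r$-stable state $s$ with*
$$|\mu_k(s)-\mu_*(P/D)|\le\varepsilon .$$

*(b) For every $r>0$ there is $C>0$ with the following property. If $N\ge CD$ and $P\le(\gamma_c-\varepsilon)D$, then with high probability every $r$-stable state satisfies*
$$\max_k|\mu_k(s)|\le\varepsilon .$$

Some comments are in order before the proof. Both parts apply in the proportional regime of [21], provided $D/N$ is a small constant. Part (a) places no upper bound on $P$, so the network may be loaded far beyond its classical capacity. Part (b) also excludes stable states that combine a feature with other features or with examples. Since $\mu_*(\gamma_c)\approx0.92$, the transition is discontinuous.

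**Theorem 3.2 (short form).** *For $D\ll N$, Hebb's rule learns all features from $(\gamma_c+o(1))D$ examples, and none from fewer.*

*Proof.* We first reduce to deterministic sequences. We then construct the stable states, and finally show that any stable state correlated with a feature forces $P/D\ge\gamma_c$ in the limit.

*Step 1: reduction.* Lemma B.2 lists countably many estimates on $(U,F)$, each of which holds with high probability. Call a sequence of realisations **typical** if $D\to\infty$, $N/D\to\infty$, $P/D\to\gamma\in[0,\infty]$, and each estimate eventually holds.

Suppose that one part of the theorem is false. For every integer $j$, its failure probability with $C=j$, and with $r=1/j$ in part (a), does not tend to zero. We can therefore pick a failing realisation with $D\ge j$ that satisfies the first $j$ estimates with tolerance $1/j$. A subsequence of these realisations is typical. It thus suffices to prove the conclusions along typical sequences, for arbitrary sequences of features and states. We pass to further subsequences freely.

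*Step 2: part (a).* If $\gamma_c<\gamma<\infty$, then $\Gamma'(z_*(\gamma))>0$ by Lemma B.1. Lemma B.6 with $L=1$ gives $r$-stable states, for a fixed $r>0$, whose overlap with $f_k$ tends to $\mu_*(\gamma)$. If $\gamma=\infty$ we use Lemma B.7 and the fact that $\mu_*(P/D)\to1$.

*Step 3: the local field of a stable state.* Let $\gamma<\infty$ and let $s$ be $r$-stable. Suppose that $\mu_k(s)\to\mu_k\ne0$ for all $k$ in a nonempty set $I$ of fixed size. Put $m=m(s)$ and $h=\langle m,\xi\rangle$. The norm of $m$ is bounded, by (4) and Lemma B.2.

Flipping a set $B$ of at most $rN$ neurons cannot increase $\|m\|$. Expanding the square gives
$$\big\|\mathbb E_N[s\,\xi\,1_B]\big\|^2\le\mathbb E_N[s\,h\,1_B].\tag{7}$$
Fix $0<t<r/2$. If $B$ has relative size $d\le r$, and on $B$ we have $sh\le t$ and $s\xi_1$ constant, then (7) yields $d^2\le td$. So for large $N$ at most a fraction $2t$ of the neurons have $sh\le t$. In any limit of the empirical laws we therefore have $h\neq0$ and $s=\operatorname{sign}h$ almost surely.

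Lemma B.4 provides functions $p_k\in L^2(\nu)$ such that in the limit
$$h=\sum_{k\in I}\alpha_kx(k)+G(p)+Y,\qquad \alpha_k=\beta\int p_k .\tag{8}$$
Here $G(p)$ is Gaussian with variance $v=\beta\sum_k\int\lambda p_k^2$, and $Y$ is symmetric. The signs $x(k)$, the Gaussian process $G$ and $Y$ are independent.

If $v=0$, then $h=Y$ and all $\mu_k$ vanish. So $v>0$, and in particular $\gamma>0$. It follows that $h$ has a bounded, continuous, positive density. Let $\chi$ be twice its value at zero.

By definition $\langle m,\delta(q)\rangle=\mathbb E_N[s\langle\delta(q),\xi\rangle]$. Passing to the limit and using Gaussian integration by parts, we get
$$\beta\sum_k\int p_kq_k=\beta\sum_k\mu_k\int q_k+\chi\beta\sum_k\int\lambda p_kq_k .$$
Since $q$ is arbitrary,
$$(1-\chi\lambda)\,p_k(\lambda)=\mu_k\qquad\nu\text{-almost everywhere}.\tag{9}$$

*Step 4: stability bounds $\chi$.* Fix $k\in I$. Choose a continuous $q_k$, supported close to $\lambda_+$, with
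$$\int q_k=0,\qquad\int\lambda p_kq_k=0,\qquad\beta\int q_k^2=1,$$
and let the other components of $q$ vanish. Then $\|\delta(q)\|\to1$. In the limit $\Delta=\langle\delta(q),\xi\rangle$ is Gaussian and independent of $h$, and its variance $\sigma^2$ is as close to $\lambda_+$ as we like.

For small $t>0$ the set $B=\{s(h+t\Delta)<0\}$ has relative size below $r$. So (7) gives, in the limit,
$$\big(\mathbb E[|\Delta|1_B]\big)^2\le\mathbb E[|h|1_B].$$
As $t\to0$ the left side is $\chi^2\sigma^4t^2/4+o(t^2)$ and the right side is $\chi\sigma^2t^2/4+o(t^2)$. Hence $\zeta:=1/\chi\ge\lambda_+$. Equality is impossible by (9), because $(\lambda_+-\lambda)^{-1}\notin L^2(\nu)$.

*Step 5: removing $Y$.* We now have $p_k=\mu_k\zeta/(\zeta-\lambda)$ with $\zeta>\lambda_+$. Put $z_k=|\alpha_k|/\sqrt v$. By (5),
$$\sum_kz_k^2=y(\zeta),\qquad J_1(\zeta)=\chi\alpha_k/\mu_k .$$

The variable $(h-\alpha_kx(k))/\sqrt v$ has the form $Z+Y'$, with $Y'$ symmetric and independent of $Z$. Its density is
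$$\rho(t)=\tfrac12e'(t)\;\mathbb E\big[\exp(-Y'^2/2)\cosh(tY')\big].$$
So $\rho/e'$ is nondecreasing on $[0,\infty)$. Since $\chi=2\rho(z_k)/\sqrt v$ and $|\mu_k|=2\int_0^{z_k}\rho(t)\,dt$, we find
$$J_1(\zeta)=\frac{z_k\,\rho(z_k)}{\int_0^{z_k}\rho(t)\,dt}\ \ge\ \frac{z_k\,e'(z_k)}{e(z_k)}=\theta(z_k).$$
Together with (6), this shows that
$$\gamma=K\Big(\sum_{k\in I}z_k^2,\ \vartheta\Big)\quad\text{for some }\vartheta\text{ with }\max_{k\in I}\theta(z_k)\le\vartheta<1 .\tag{10}$$
In particular $\gamma\ge\Gamma(z_k)\ge\gamma_c$, which proves (b). ∎

### 3.3 Convergence Analysis

A stable state is useful only if the dynamics find it. To describe them we define polynomials $p_t$ by $p_0=1$ and
$$v_t=\beta\int\lambda p_t^2,\qquad z_t=\frac{\beta\int p_t}{\sqrt{v_t}},\qquad p_{t+1}(\lambda)=e(z_t)+\frac{e'(z_t)}{\sqrt{v_t}}\,\lambda\,p_t(\lambda).\tag{11}$$

**Theorem 3.3.** *Let $D\to\infty$, $P/D\to\gamma\in(0,\infty)$ and $N/D\to\infty$. Fix $0\le\eta<1/2$. Obtain $s^0$ from a feature $f_k$ by flipping each entry independently with probability $\eta$, and let $s^t$ be the iterates of Algorithm 3.1.*

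*(a) For every fixed $t\geq 0$, $\mu_k(s^{t+1})\to e(z_t)$ in probability.*

*(b) The sequence $e(z_t)$ is nonincreasing and tends to $\mu_*(\gamma)$. In particular it tends to zero exactly when $\gamma<\gamma_c$.*

*(c) If $\gamma>\gamma_c$, then $\sup_{t\ge0}|\mu_k(s^{t+1})-e(z_t)|\to0$ in probability.*

For random errors the convergence radius is therefore $1/2$, the largest possible, and it does not shrink as $\gamma$ approaches $\gamma_c$. A single iteration cannot reveal the transition, because $z_0=\sqrt{2\gamma/\pi}$ is smooth in $\gamma$. At $\gamma=8$, for example, the first iterate has overlap above $0.97$ with the feature, and the feature is nevertheless lost.

Near the threshold, comparing initial energies does not decide the outcome. The proof in Appendix A instead represents (11) by a ferromagnetic spin chain indexed by time and uses a correlation inequality.

## 4 Learning Mixtures via Hebb's Rule

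For a set $I$ of odd size $L$, the **mixture** of the features in $I$ is $f_I=\operatorname{sign}(\sum_{k\in I}f_k)$. It is a new pattern of the form (1), with sparse coefficients.

**Theorem 4.1.** *Fix $L\geq1$.*

*(a) If $L$ is odd, there are $r,C>0$ with the following property. For $N\ge CD$ and $P\ge14LD$, with high probability every mixture of $L$ features has overlap at least $0.99$ with some $r$-stable state.*

*(b) For all $r,\varepsilon>0$ there is $C>0$ with the following property. For $N\ge CD$ and $P\le8LD$, with high probability no $r$-stable state has $|\mu_k(s)|\ge\varepsilon$ for $L$ distinct features.*

Each feature in a stable state thus costs between $8D$ and $14D$ examples, although the number of mixtures learned is $\binom DL$.

The two parts match up to a constant factor. Indeed, let $s$ have overlap $0.99$ with $f_I$. Khintchine's inequality and Cauchy–Schwarz give
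$$\sum_{k\in I}\mu_k(s)\ge\sqrt{L/2}-2\sqrt{0.005L}-o(1)\geq0.56\sqrt L,$$
while $\sum_{k\in I}\mu_k(s)^2\le1+o(1)$. So more than $0.3L$ of these overlaps stay bounded away from zero. If $s$ is stable, part (b) then requires $P>2.4LD$.

*Proof.* As before we work along typical sequences.

For (b), put
$$\Gamma_0(z)=z^2\big((1-\theta(z))^{-2}+\pi/2-1\big).$$
Then (10) gives $\gamma\ge\sum_{k\in I}\Gamma_0(z_k)$. Section 5 shows that $\Gamma_0>8.4$, so $\gamma>8.4L$.

For (a), the case $\gamma=\infty$ is Lemma B.7. For $14L\le\gamma<\infty$ we check the hypotheses of Lemma B.6. Let $S$ be a sum of $L$ independent signs and define
$$\theta_L(z)=\frac{Lz\,\mathbb E\,e'(zS)}{\mathbb E[S\,e(zS)]},\qquad\Gamma_L(z)=K\big(Lz^2,\theta_L(z)\big).\tag{12}$$

The number $\mathbb E|S|/L$ is the probability that $L-1$ signs sum to zero. Hence $\mathbb P(|S|=n)\le\mathbb P(|S|=1)\le2\mathbb E|S|/L$ for odd $n$. For $z\ge2.7$ this gives $\theta_L(z)\le2.01\,\theta(z)$. Since $z^2\theta(z)$ decreases on this range,
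$$\theta_L(z)\le0.114,\qquad z^2\theta_L(z)\le0.832 .$$
It follows that $\Gamma_L(2.7)<14L$. So $\Gamma_L(z)=\gamma$ has a solution $z>2.7$.

Logarithmic differentiation of (12), together with $te'(t)\le e(t)$ for $t\geq0$, yields
$$-\frac{\theta_L'}{\theta_L}\le z\,\frac{\mathbb E[S^2e'(zS)]}{\mathbb E\,e'(zS)}\le1.01z .$$
As $\partial_\vartheta K=2(y+\vartheta)/(1-\vartheta)^3$, we obtain
$$\Gamma_L'(z)\ge\frac{2Lz}{(1-\theta_L)^3}\Big(1-\theta_L-1.01\,\theta_L\,(z^2+\theta_L)\Big)>0 .$$
Lemma B.6 now gives stable states whose overlap with $f_I$ tends to $\mathbb E\,e(z|S|)\ge e(2.7)>0.99$. ∎

## 5 Numerical Values

The table lists rounded values of the explicit functions above.

| $z$ | $e(z)$ | $\theta(z)$ | $\Gamma(z)$ | $\Gamma_0(z)$ |
|---|---|---|---|---|
| 1.6 | 0.8904 | 0.3986 | 8.980 | 8.540 |
| 1.7 | 0.9109 | 0.3511 | 8.805 | 8.512 |
| 1.75 | 0.9199 | 0.3283 | 8.774 | 8.535 |
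| 1.775 | 0.9241 | 0.3172 | 8.771 | 8.555 |
| 1.8 | 0.9281 | 0.3062 | 8.776 | 8.581 |
| 2.0 | 0.9545 | 0.2263 | 9.050 | 8.965 |
| 2.7 | 0.9931 | 0.0567 | 12.357 | 12.353 |

Both $\Gamma$ and $\Gamma_0$ are convex in $z^2$, so each lies above the extensions of its chords. The rows $1.75$, $1.775$ and $1.8$ therefore give $8.76<\gamma_c<8.78$. The rows $1.6$, $1.7$ and $1.8$ give $\Gamma_0>8.4$ everywhere.

The last rows also trace the learning curve. About $9.05$ examples per feature give overlap $0.95$, and about $12.4$ give overlap $0.99$.

## 6 Discussion

We have proved that Hebb's rule turns hidden features into memories. When the number of features is small compared with the number of neurons, this happens abruptly at $\gamma_c\approx8.77$ examples per feature. The following table places the results among earlier work.

| | patterns retrieved | method | result |
|---|---|---|---|
| [22, 16, 18] | independent stored patterns | rigorous | capacity up to constants |
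| [21] | hidden features | replica method, simulations | predicted phase diagram |
| [14] | mixtures of features | replica method, simulations | predicted phase diagram |
| Theorems 3.2, 3.3 | hidden features | rigorous | exact threshold, overlap and dynamics as $D/N\to0$ |
| Theorem 4.1 | mixtures of $L$ features | rigorous | $P=\Theta(LD)$ |

Several questions remain open. We have determined the slope of the phase boundary at $D/N=0$, but not the whole curve. Its other end, $P/D\to\infty$, is the classical capacity problem.

The lower bounds concern stability at a fixed radius $r>0$. They do not exclude states that are stable only against single flips.

We have also not treated the storage of the examples themselves, or training examples with sparse coefficients. In the sparse case the Marchenko–Pastur law no longer applies, so the constant may change.

## Appendix A: Proof of Theorem 3.3

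We argue along typical sequences with $I=\{k\}$, and write $m_t=m(s^t)$.

*Step 1: part (a).* Given $(U,F)$, the vector $m_0-(1-2\eta)m(f_k)$ has mean squared norm at most $P/N$. We may therefore assume that it tends to zero. By Lemma B.4, $\mathbb E_N[x(k)\langle w,\xi\rangle]=\langle w,b_k\rangle+o(1)$ for all unit vectors $w$. Hence $m_0=(1-2\eta)b_k+o(1)$.

By (3),
$$\mathbb E_N[s^{t+1}\langle m_t,\xi\rangle]\ge\Psi_N(m_t)-2P/N,$$
so Lemma B.5(b) applies at every step. The function $\Psi$ in that lemma has gradient
$$\nabla\Psi(m)=e(z)\,b_k+\frac{e'(z)}{\sqrt v}\,\Sigma_Im,\qquad v=m^\top\Sigma_Im,\quad z=\frac{\langle m,b_k\rangle}{\sqrt v}.$$
This gradient is invariant under positive scaling of $m$. Induction gives $m_t=\delta(p_t)+o(1)$ for $t\ge1$, and $\mu_k(s^{t+1})\to e(z_t)$.

*Step 2: a comparison principle.* Put $u_t=p_t/\int p_t$ and $Q(u)=\int\lambda u^2$. Then (11) reads
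$$z_t^2=\frac\beta{Q(u_t)},\qquad \omega_t=\frac{\theta(z_t)}\beta,\qquad u_{t+1}=\frac{1+\omega_t\lambda u_t}{1+\omega_t\int\lambda u_t}.\tag{13}$$
Consider the last recursion for arbitrary parameters $\omega_0,\dots,\omega_{t-1}\ge0$. We claim that the probability measure $u_t\nu$ increases stochastically with each parameter.

Let $M_l=\int\lambda^l$. Give each $\sigma\in\{0,1\}^t$ the weight
$$\prod_{j}\omega_j^{\sigma_j}\prod_{\text{maximal runs of ones}}M_{\text{length of the run}} .$$
Up to normalisation, step $j$ maps $u$ to $\int u+\omega_j\lambda u$. Expanding the composition shows that $u_t$ is the weighted average of $\lambda^\ell/M_\ell$, where $\ell\geq0$ is the number of trailing ones in $\sigma$.

Given all other sites, the odds that $\sigma_j=1$ are $\omega_jM_{a+b+1}/(M_aM_b)$, where $a$ and $b$ are the lengths of the two adjacent runs. Moment sequences are log-convex, so these odds increase with $a$, $b$ and $\omega_j$. The same link between log-convexity and positive dependence is known for renewal processes [6].

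Holley's theorem [9, Theorem 4.8] compares two strictly positive laws on $\{0,1\}^t$. It states that the second dominates the first if its conditional odds at $\sigma'$ are at least those of the first at $\sigma$ whenever $\sigma\le\sigma'$. So $\ell$ increases stochastically with the parameters. Zero parameters are covered by continuity. The measures $\lambda^\ell\nu/M_\ell$ increase stochastically with $\ell$, and the claim follows.

Finally, let $u,u'$ be nonnegative nondecreasing densities such that $u'\nu$ dominates $u\nu$. Then
$$Q(u')-Q(u)=\int\lambda(u+u')(u'-u)\ge0 .\tag{14}$$

*Step 3: part (b).* Prepending a zero parameter does not change the outcome of the recursion. Compare $(0,\omega_0,\dots,\omega_{t-2})$ with $(\omega_0,\dots,\omega_{t-1})$. Since $\theta$ decreases, induction shows that $u_t\nu$ and $\omega_t$ increase, while $z_t$ decreases to some $z_\infty\geq0$.

Suppose that $\gamma\ge\gamma_c$. Let $\zeta$ correspond to $(z_*^2,\theta(z_*))$ in (6), and put $\omega_*=\theta(z_*)/\beta$. The positive operator $u\mapsto\int u+\omega_*\lambda u$ on $L^2(\nu)$ has the eigenfunction $u_*=1/(\omega_*(\zeta-\lambda))$, with eigenvalue $\omega_*\zeta$. It is a rank-one perturbation of a multiplication operator, so the rest of its spectrum lies in $[0,\omega_*\lambda_+]$.

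The recursion with constant parameter $\omega_*$ therefore converges to $u_*$, and by Step 2 it increases to this limit. If $\omega_j\le\omega_*$ for all $j<t$, then (14) gives $Q(u_t)\le Q(u_*)=\beta/z_*^2$, and hence $\omega_t\le\omega_*$. By induction $z_\infty\ge z_*$.

Conversely, suppose that $z_\infty>0$. Since $\lambda\ge1-\kappa^2$, the $u_t$ are bounded in $L^2(\nu)$. By stochastic monotonicity they converge weakly to some $u_\infty$. Passing to the limit in (13) gives $u_\infty=1/(\omega_\infty(\zeta-\lambda))$ for some $\zeta$.

Nonnegativity and square integrability of $u_\infty$ force $\zeta>\lambda_+$, and $\int u_\infty=1$ gives $J_1(\zeta)=\theta(z_\infty)$. Weak lower semicontinuity and (14) show that $Q(u_t)\to Q(u_\infty)$. So the convergence is strong and $z_\infty^2=y(\zeta)$. By (6), $\Gamma(z_\infty)=\gamma$. Thus $\gamma\ge\gamma_c$ and $z_\infty\le z_*$, which proves (b).

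*Step 4: part (c).* By Step 3, $p_t$ converges in $L^2(\nu)$ to the multiple of $1/(\zeta-\lambda)$ that is fixed by (11). This is the function defining $m_*$ in Lemma B.6. Let $T\to\infty$ so slowly that Step 1 holds uniformly for $t\le T+1$, and that $m_T$ and $m_{T+1}$ are $m_*+o(1)$.

The quantity $\langle s^t,Ws^{t+1}\rangle=\|Ws^t\|_1$ is nondecreasing in $t$, as in [11]. So for all $t\ge T$, by (4),
$$\Phi_N(m_t)\ge\tfrac12\langle m_t,m_{t+1}\rangle\ge\tfrac12\langle m_T,m_{T+1}\rangle-\tfrac PN=\tfrac12\|m_*\|^2-o(1).$$
By the barrier (18) below, any such $m_t$ within $\epsilon_0$ of $m_*$ is in fact within $o(1)$ of it. Lemma B.5(b) then puts $m_{t+1}$ within $o(1)$ of $m_*$ as well. So there is no first time at which the iterates leave the ball, and $\sup_{t\ge T}\|m_t-m_*\|\to0$. Applying Lemma B.5(b) along an arbitrary sequence of times gives the claim for the overlaps. ∎

## Appendix B: Probability Estimates and Technical Lemmata

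**Lemma B.1.** *The function $\theta$ is strictly decreasing with values in $(0,1)$. The functions $\Gamma$ and $\Gamma_0$ are strictly convex in $y=z^2$ and diverge at $0$ and $\infty$.*

*Proof.* Put $w=\theta/(1-\theta)$. From $e(z)-ze'(z)=\int_0^zt^2e'(t)\,dt$ we get
$$\frac1{yw}=\mathcal M(y):=\frac12\int_0^1\sqrt{1-t}\,\exp(yt/2)\,dt .$$
A nonnegative variable $X$ with a log-concave density satisfies $\mathbb EX^2\le2(\mathbb EX)^2$, see [15]. The integrand above is log-concave in $t$, so $\mathcal M\mathcal M''\le2\mathcal M'^2$.

Hence $yw$ is positive, decreasing and convex in $y$. These three properties also hold for $1/y$ and are preserved under products. The claims follow from $w=(yw)/y$ and
$$\Gamma_0=yw^2+2yw+\tfrac\pi2y,\qquad \Gamma=\Gamma_0+w^2 .\qquad∎$$

For the remaining lemmata we need to smooth the sign function. Let $\varrho_0(t)=\operatorname{sign}t-\kappa t$, so that $R(x)=\varrho_0(Ux)$. Write $\|\varrho\|_Z^2=\mathbb E\varrho(Z)^2$. The function $\varrho_0$ has $\|\varrho_0\|_Z^2=1-\kappa^2$, and its Hermite expansion contains only odd degrees $\ge3$.

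Fix smooth even functions $\tau_1,\tau_2,\dots$, each constant outside a compact set and with $\mathbb E\tau_l(Z)=0$, such that
$$\varrho_l(t)=t\tau_l(t)-\tau_l'(t)\qquad\text{satisfies}\qquad\|\varrho_l-\varrho_0\|_Z\to0 .$$
Such functions exist because the map $\tau\mapsto t\tau-\tau'$ sends each Hermite polynomial to the next. We may therefore truncate the expansion, cut off smoothly and recentre. Each $\varrho_l$ again contains only odd degrees $\ge3$.

**Lemma B.2.** *Let $N\geq D$. Each of the following estimates holds with high probability.*

**(T1)** *For all unit $a$ we have $\big|\|Ua\|-\sqrt{P/D}\big|\le1+o(1)$. Moreover $\|\mathbb E RR^\top\|\le C+o(P/D)$.*

**(T2)** *For each fixed 1-Lipschitz $\psi$ with $\psi(0)=0$,*
$$\sup_{\|w\|\le1}\big|(\mathbb E_N-\mathbb E)\,\psi(\langle w,x\rangle)\big|\le C\sqrt{D/N}.$$
*The same holds with $(x,R(x))$ in place of $x$ and $P+D$ in place of $D$.*

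*If $P\le C_0D$ for a fixed integer $C_0$, the following also hold.*

**(T3)** *All $|u_{nk}|$ and all $|\|u_n\|^2-1|$ are at most $\log D/\sqrt D$.*

**(T4)** *For each fixed $\varrho$ of the form $\varrho_l$ or $\varrho_l-\varrho_0$ with $l\ge0$, the second moment matrix of $(x,\varrho(Ux))$ is $\operatorname{diag}(\mathrm{Id},\|\varrho\|_Z^2\,\mathrm{Id})+o(1)$ in operator norm.*

**(T5)** *Fix $j$ and $L$, and let $\beta,\nu$ correspond to the ratio $P/D$. Uniformly over $|I|=L$ and $k,k'\in I$,*
$$b_k^\top\Sigma_I^jb_{k'}=1_{k=k'}\,\beta\int\lambda^j+o(1).$$
*For $\delta=\Sigma_I^jb_k$, all entries of $\delta$, $U_{I^c}^\top\delta$ and $UU_{I^c}^\top\delta$ are at most $\log D/\sqrt D$ in absolute value.*

*Proof.* The first part of (T1) is the standard bound on the singular values of a Gaussian matrix, and (T3) follows from Gaussian tail bounds [25].

In (T5) the vectors $b_k$, $k\in I$, are Gaussian and independent of $\Sigma_I$. The quadratic forms concentrate around $1_{k=k'}\kappa^2\operatorname{tr}(\Sigma_I^j)/D$ by the Hanson–Wright inequality. The listed entries are conditionally Gaussian with variance $O(1/D)$. The failure probabilities decay faster than any power of $D$, which allows a union bound over $I$. The traces follow from the Marchenko–Pastur theorem, since removing $L$ columns changes them by $O(1)$.

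For (T4), let $x,x'$ be independent and $c=\langle x,x'\rangle/D$. The Hermite expansion gives
$$\big|\mathbb E_u[\varrho(\langle u,x\rangle)\varrho(\langle u,x'\rangle)]\big|\le\|\varrho\|_Z^2|c|^3 .$$
So each off-diagonal entry of $\mathbb E[\varrho(Ux)\varrho(Ux)^\top]$ has mean square $O(\mathbb Ec^6)=O(D^{-3})$ over $U$. With high probability the off-diagonal part therefore has Frobenius norm at most $PD^{-5/4}$. The diagonal entries are $O(1+\|u_n\|^2)=O(1+\log P/D)$, which gives the second part of (T1). Under (T3) they tend to $\|\varrho\|_Z^2$ uniformly, by the central limit theorem.

The cross block has independent rows $r_n=\mathbb E[x\,\varrho(\langle u_n,x\rangle)]$, with $\mathbb E_U\|r_n\|^2=O(D\,\mathbb Ec^4)=O(1/D)$. Their law is invariant under signed permutations, so $\mathbb E_U\langle r_n,r_{n'}\rangle^2=O(D^{-3})$ for $n\ne n'$. The off-diagonal part of their Gram matrix is thus $o(1)$.

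For smooth $\varrho$, Taylor expansion gives $r_{nk}=u_{nk}\mathbb E\varrho'(\langle u_n,x\rangle)+O(u_{nk}^2)$. Since $\mathbb E\varrho'(Z)=0$, we get $\max_n\|r_n\|\to0$. Bessel's inequality extends this to $\varrho_0$. This proves (T4).

For (T2), let the random vector have norm at most $b$ and a second moment matrix of norm $\sigma^2$. Call the supremum $X$. Symmetrisation and contraction give $\mathbb EX\le4b/\sqrt N$. The variance bound for bounded empirical processes gives $\operatorname{Var}X\le C(\sigma^2+b\,\mathbb EX)/N$, see [5, Chapter 11]. In the two cases we can take $b=\sqrt D$ and $b=C\sqrt{P+D}$, and $\sigma^2=o(b^2)$ by (T1). Chebyshev's inequality completes the proof. ∎

We use (T2) only for the functions $(\cos(lt)-1)/l$, $\sin(lt)/l$ and $(|t|-l+1)_+$ with $l\in\mathbb N$. Along a typical sequence with $\gamma<\infty$, it has two consequences for linear forms in $(x,\xi)$ with coefficients of bounded norm. Finitely many such forms have the same joint limit laws under $\mathbb E_N$ and under $\mathbb E$. They are also asymptotically uniformly integrable under $\mathbb E_N$. For forms in $x$ alone, both statements hold also when $\gamma=\infty$.

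The next lemma uses Stein's method on the cube [23] and a variance bound of second order Poincaré type [7]. Only one of its two variables has to be delocalised.

**Lemma B.3.** *Along a typical sequence with $\gamma<\infty$, let*
$$X=\langle a',x\rangle+\langle\delta,R\rangle,\qquad A=\langle a,x\rangle+\langle m,R\rangle$$
*have coefficient vectors of bounded norm. Suppose that all entries of $a'$, $Ua'$ and $\delta$ are $O(\log D/\sqrt D)$. Then*
$$\mathbb E\exp(iA+iX)=\exp\big(-\mathbb E[XA]-\tfrac12\mathbb EX^2\big)\,\mathbb E\exp(iA)+o(1).$$
*Moreover, the variables $A^2$ are asymptotically uniformly integrable under $\mathbb E$. Flipping one coordinate of $x$ changes $\langle m,R\rangle$ by $o(1)$ in $L^2$.*

*Proof.* By (T4), replacing $R$ by $\varrho_l(Ux)$ changes these variables by $O(\|\varrho_l-\varrho_0\|_Z)+o(1)$ in $L^2$. It therefore suffices to treat a fixed smooth pair $\varrho=\varrho_l$, $\tau=\tau_l$.

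*Tools.* Write $g=Ux$. Let $\partial_k\phi$ be half the difference between the values of $\phi$ at $x(k)=1$ and $x(k)=-1$. On the cube we have $\operatorname{Var}\phi\le\mathbb E\sum_k(\partial_k\phi)^2$. If $\sum_k(\partial_k\phi)^2\le\sigma^2$ everywhere, then also $\mathbb P(|\phi-\mathbb E\phi|>t)\le2\exp(-t^2/(4\sigma^2))$, see [5].

We write $\prec$ for an inequality that holds up to a power of $\log D$, outside a set of $x$ of superpolynomially small probability. All quantities below are polynomially bounded, so such inequalities also hold in $L^2$.

For $\psi$ with bounded derivatives of orders one to three,
$$\partial_k\psi(g_n)=u_{nk}\psi'(g_n)-x(k)\,u_{nk}^2\psi''(g_n)+O(|u_{nk}|^3).\tag{15}$$
Since $\|U\circ U\|\le\|U\|^2$, this implies for every $x$ and $w$ that
$$\sum_k\langle w,\partial_k\psi(g)\rangle^2\le C\|w\|^2 .\tag{16}$$
If in addition $\mathbb E\psi(Z)=0$, then Lindeberg's replacement argument and (T3) give $|\mathbb E\psi(g_n)|\prec D^{-1/2}$. Together with concentration this yields
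$$|\langle w,\psi(g)\rangle|\prec\|w\| .\tag{17}$$
The last bound applies to $\tau$, $\tau'$, $\varrho'$ and $\varrho''$.

By (16) and concentration, the odd function $A$ has bounded fourth moment. By (15) and (17), $|\partial_k\langle m,\varrho(g)\rangle|\prec D^{-1/2}$. This proves the last two assertions of the lemma.

*Integration by parts.* Define the vector fields
$$V=a'+U^\top(\delta\circ\tau(g)),\qquad \nabla A=a+U^\top(m\circ\varrho'(g)).$$
Both have bounded norm. By the assumptions, (15) and (17),
$$\|V\|_\infty\prec D^{-1/2},\qquad\|UV\|_\infty\prec D^{-1/2},\qquad\max_k|\partial_kA-(\nabla A)_k|\prec D^{-1}.$$

The function $\tilde X=\langle x,V\rangle-\sum_k\partial_kV_k$ satisfies $\mathbb E[\tilde X\phi]=\sum_k\mathbb E[V_k\,\partial_k\phi]$ for every $\phi$. By (15),
$$\tilde X-X=\sum_n\delta_n\Big[(1-\|u_n\|^2)\tau'(g_n)+\tau''(g_n)\sum_ku_{nk}^3x(k)+O\Big(\sum_ku_{nk}^4\Big)\Big].$$
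The first term contributes $\prec D^{-1/2}$ by (17). The other two are $\prec1/D$ for each $n$, and $\|\delta\|_1=O(\sqrt D)$. Hence $\tilde X-X\to0$ in $L^2$.

Put $\Lambda=\langle V,\nabla A\rangle$. We have $\partial_k\exp(iA)=i\exp(iA)\,\partial_kA+O((\partial_kA)^2)$, and $\sum_k(\partial_kA)^2\le C$. Taking $\phi=\exp(iA)$ and $\phi=A$ therefore gives
$$\mathbb E[X\exp(iA)]=i\,\mathbb E[\Lambda\exp(iA)]+o(1),\qquad \mathbb E[XA]=\mathbb E\Lambda+o(1).$$

*Concentration of $\Lambda$.* Let $\Delta_k$ denote the change caused by flipping $x(k)$. Then
$$\Delta_k\Lambda=\langle\delta\circ U\nabla A,\ \Delta_k\tau(g)\rangle+\langle m\circ UV,\ \Delta_k\varrho'(g)\rangle+\langle\Delta_kV,\Delta_k\nabla A\rangle .$$
By (16), the squares of the first two terms sum over $k$ to $O(\|\delta\|_\infty^2+\|UV\|_\infty^2)\prec1/D$. The third term is $\prec1/D$ for each $k$, by (T3). So $\operatorname{Var}\Lambda\to0$, and
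$$\mathbb E[X\exp(iA)]=i\,\mathbb E[XA]\;\mathbb E\exp(iA)+o(1).$$
This holds uniformly with $A+tX$, $0\le t\le1$, in place of $A$. Solving the resulting differential equation for $\mathbb E\exp(iA+itX)$ completes the proof. ∎

**Lemma B.4.** *Take a typical sequence with $\gamma<\infty$, sets $I$ of fixed size and vectors $m$ of bounded norm. Along a subsequence there are $p_k\in L^2(\nu)$ such that*
$$\langle m,\delta(q)\rangle\to\beta\sum_k\int p_kq_k$$
*for all continuous $q$. Under both $\mathbb E_N$ and $\mathbb E$, jointly with $(x(k))_{k\in I}$, we have the convergence in law*
$$\langle\delta(q),\xi\rangle\to\beta\sum_kx(k)\int q_k+G(q),\qquad\langle m,\xi\rangle\to\beta\sum_kx(k)\int p_k+G(p)+Y .$$
*Here $G$ is a centred Gaussian process with covariance $\beta\sum_k\int\lambda q_kq_k'$, the variable $Y$ is symmetric, and the signs, $G$ and $Y$ are independent.*

*Furthermore, $\mathbb EY^2=\lim m^\top\Sigma_Im-\operatorname{Var}G(p)$. Adding a fixed $\delta(q)$ to $m$ does not change $Y$. The variables $Y^2$ arising from $\|m\|\le1$ are uniformly integrable.*

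*Proof.* The existence of $p$ follows from (T5) and the Riesz representation theorem. If $\gamma=0$ we take $p=0$. For $w\in\mathbb R^P$ put
$$A_w=\langle w,\xi\rangle-\sum_{k\in I}\langle w,b_k\rangle x(k)=\langle\kappa U_{I^c}^\top w,x\rangle+\langle w,R\rangle .$$
By (T4), $\mathbb E[A_wA_{w'}]=w^\top\Sigma_Iw'+o(1)$. By the last assertion of Lemma B.3, the $A_w$ are asymptotically independent of $(x(k))_{k\in I}$.

For polynomial $q$, (T5) allows us to take $X=A_{\delta(q)}$ in Lemma B.3. So the limits $G(q)$ of these variables form the stated Gaussian process. If $A$ is a joint limit of $A_m$, then
$$\mathbb E\exp(itA+iG(q))=\exp\Big(-t\operatorname{Cov}(G(p),G(q))-\tfrac12\operatorname{Var}G(q)\Big)\,\mathbb E\exp(itA).$$
The convergence extends to continuous $q$ by uniform approximation. The displayed identity extends to all square integrable $q$ by continuity. Replacing $q$ by $q-tp$ shows that $Y=A-G(p)$ is independent of $G$.

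Since $A_m$ is odd in $x$, the variable $A$ is symmetric, and hence so is $Y$. The moment statements follow from the uniform integrability in Lemma B.3. Finally, (T2) transfers the limits to $\mathbb E_N$. ∎

We now compare $\Psi_N$ with the explicit function
$$\Psi(m)=\mathbb E\Big|\sum_{k\in I}\langle m,b_k\rangle x(k)+\sqrt{m^\top\Sigma_Im}\;Z\Big| .$$
It is positively homogeneous of degree one. On bounded sets away from the origin, its derivatives of each fixed order are bounded uniformly in $D$.

**Lemma B.5.** *Take a typical sequence with $0<\gamma<\infty$. Let $\bar m=\delta(q)$, where $q$ is continuous and nonzero in $L^2(\nu)$.*

*(a) As $\epsilon\to0$,*
$$\limsup_{D\to\infty}\ \sup_{\|m-\bar m\|\le\epsilon}|\Psi_N(m)-\Psi(m)|=o(\epsilon^2).$$

*(b) Suppose that $m=\bar m+o(1)$ and $\mathbb E_N[s\langle m,\xi\rangle]\ge\Psi_N(m)-o(1)$. Then $s$ has distance $o(1)$ from $\operatorname{sign}\langle\bar m,\xi\rangle$, and $m(s)=\nabla\Psi(\bar m)+o(1)$.*

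*Proof.* For (a), apply Lemma B.4 to a sequence of near maximisers $m$. For small $\epsilon$ the variance of $G(p)$ is bounded below. Hence the function
$$t\mapsto\mathbb E\Big|\beta\sum_kx(k)\int p_k+G(p)+t\Big|$$
has bounded second and third derivatives. The limit of $\Psi_N(m)$ is its average at $t=Y$. The limit of $\Psi(m)$ is its average at a Gaussian with the same mean and variance as $Y$.

By Taylor's theorem the two limits differ by $O(\mathbb E\min\{Y^2,|Y|^3\}+\epsilon^3)$. The variable $Y$ comes from $m-\bar m$, so the variables $(Y/\epsilon)^2$ are uniformly integrable. The difference is therefore $o(\epsilon^2)$.

For (b), put $\bar h=\langle\bar m,\xi\rangle$. The hypothesis gives $\mathbb E_N[|\bar h|-s\bar h]\to0$. The limit of $\bar h$ has no atom at zero, which proves the first claim. For any unit vector $w$, (4) and part (a) give
$$\epsilon\langle m(s),w\rangle\le\Psi_N(\bar m+\epsilon w)-\Psi_N(\bar m)+o(1)\le\epsilon\langle\nabla\Psi(\bar m),w\rangle+O(\epsilon^2)+o(1).$$
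Dividing by $\epsilon$ and letting $\epsilon\to0$ proves the second claim. ∎

Recall $\theta_L$ and $\Gamma_L$ from (12). For $L=1$ they equal $\theta$ and $\Gamma$.

**Lemma B.6.** *Let $L$ be odd. Suppose that $\Gamma_L(z)=\gamma<\infty$ and $\Gamma_L'(z)>0$. If $L>1$, suppose also that $\theta_L(z)<1/2$. Let $\zeta$ satisfy $J_1(\zeta)=\theta_L(z)$, and take a typical sequence and sets $I$ of size $L$.*

*Then there is $m_*=\delta(q)$, with all $q_k$ equal to the same positive multiple of $1/(\zeta-\lambda)$ near the support of $\nu$, such that $\nabla\Psi(m_*)=m_*+o(1)$. There are constants $c,\epsilon_0>0$ such that*
$$\Phi_N(m)\le\tfrac12\|m_*\|^2-c\|m-m_*\|^2+o(1)\qquad\text{uniformly for }\|m-m_*\|\le\epsilon_0 .\tag{18}$$
*Moreover, for a fixed $r>0$ there are $r$-stable states whose overlap with $f_I$ tends to $\mathbb E\,e(z|S|)$.*

*Proof.* In Steps 1 and 2 we suppress $o(1)$ terms coming from (T5).

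*Step 1: the critical point.* Abbreviate $\vartheta=\theta_L(z)=J_1$ and $y=Lz^2$. By (6), $y=y(\zeta)$. Put
$$\bar b=L^{-1/2}\sum_{k\in I}b_k,\qquad B=\zeta\,\mathrm{Id}-\Sigma_I,\qquad\hat m=B^{-1}\bar b .$$
By (T1), $B$ is uniformly positive definite.

The function $\Psi^2$ depends on $m$ only through three quantities: $a=\langle m,\bar b\rangle^2$, the variance $v=m^\top\Sigma_Im$, and the component $\alpha_\perp$ of $(\langle m,b_k\rangle)_{k\in I}$ orthogonal to the constant vector. At $\hat m$ we have
$$\langle\hat m,\bar b\rangle=\vartheta,\qquad v=v(\zeta),\qquad a/v=y,\qquad\alpha_\perp=0 .$$

Let $\Theta$ be the positive multiple of $\Psi^2$ with $\partial_a\Theta=1$ at $\hat m$. Direct differentiation shows that, on $\alpha_\perp=0$, the ratio $\partial_v\Theta/\partial_a\Theta$ equals $\theta_L$ evaluated at $\sqrt{a/(Lv)}$. Since $\Sigma_I\hat m=\zeta\hat m-\bar b$,
$$\nabla\Theta(\hat m)=2\vartheta\bar b+2\vartheta\Sigma_I\hat m=2\vartheta\zeta\hat m .$$
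So $\nabla\Psi(\hat m)$ is a positive multiple of $\hat m$, and we take this multiple as $m_*$. Homogeneity gives $\nabla\Psi(m_*)=m_*$ and $\Psi(m_*)=\|m_*\|^2$.

*Step 2: the second variation.* Let $\dot\vartheta$ be the derivative of $\theta_L$ with respect to $y$. On $\alpha_\perp=0$ the function $\Theta$ is homogeneous of degree one in $(a,v)$. Its second order term in these variables is therefore $\frac{c_1}2(da-y\,dv)^2$. Differentiating $\partial_v\Theta/\partial_a\Theta$ with respect to $a$ gives
$$c_1=-\frac{\dot\vartheta}{v(\vartheta+y)} .$$

By permutation symmetry there are no linear or mixed second order terms in $\alpha_\perp$. The quadratic term in $\alpha_\perp$ is
$$\vartheta\,\frac{\mathbb E[e'(zS)\langle\alpha_\perp,x\rangle^2]}{\mathbb E\,e'(zS)}\le2\vartheta\|\alpha_\perp\|^2,\qquad S=\sum_{k\in I}x(k).$$
The inequality holds because the reweighted signs are exchangeable, with correlation at least $-1$.

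Let $w\perp\hat m$ and $\alpha=\langle w,\bar b\rangle$, so that $w^\top\Sigma_I\hat m=-\alpha$. The second order term of $\Theta(m)-\vartheta\zeta\|m\|^2$ at $\hat m$ in direction $w$ is at most
$$\big(1+2c_1(\vartheta+y)^2\big)\alpha^2+2\vartheta\|\alpha_\perp\|^2-\vartheta\,w^\top Bw .\tag{19}$$
Since $\alpha=\langle w,\bar b-(J_2/J_3)\hat m\rangle$, Bessel's inequality for the inner product defined by $B$, together with (T5), gives
$$w^\top Bw\ge\frac{\alpha^2}{J_1-J_2^2/J_3}+\frac{\|\alpha_\perp\|^2}{J_1}.$$
The term in $\alpha_\perp$ is absent for $L=1$, and it is strictly dominated for $L>1$ because $2\vartheta<1$. So (19) is uniformly negative definite provided that
$$2c_1(\vartheta+y)^2(J_1J_3-J_2^2)<J_2^2 .\tag{20}$$

From (5) we compute
$$\vartheta+y=\frac{\zeta J_1J_2}v,\qquad y'(\zeta)=\frac{2\zeta J_1(J_1J_3-J_2^2)}{v^2}.$$
Thus (20) reads $-\dot\vartheta\,y'(\zeta)<J_2$. Differentiating (6) gives $\partial_yK\cdot y'(\zeta)=\partial_\vartheta K\cdot J_2$. Hence (20) is equivalent to $\partial_yK+\dot\vartheta\,\partial_\vartheta K>0$, which is the assumption $\Gamma_L'(z)>0$.

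So $\Psi(m)/\|m\|$ has a nondegenerate local maximum in the direction of $m_*$. In the radial direction, $\Psi(m)-\|m\|^2/2$ has second derivative $-1$. This gives (18) with $\Psi$ in place of $\Psi_N$. Lemma B.5(a) transfers it to $\Psi_N$, after decreasing $c$ and $\epsilon_0$.

*Step 3: the stable state.* Let $s_*=\operatorname{sign}\langle m_*,\xi\rangle$. By Lemma B.5(b), $m(s_*)=m_*+o(1)$. For any state $s$,
$$\|m(s)-m(s_*)\|\le2\sup_{\|w\|=1}\mathbb E_N\big[|\langle w,\xi\rangle|\,1_{s\ne s_*}\big].$$
By uniform integrability there is a fixed $r>0$ such that all states within distance $2r$ of $s_*$ eventually satisfy $\|m(s)-m_*\|\le\epsilon_0$.

Let $s$ minimise the energy among these states. By (4),
$$\Phi_N(m(s))\ge\tfrac12\|m(s)\|^2\ge\tfrac12\|m(s_*)\|^2=\tfrac12\|m_*\|^2-o(1).$$
So (18) forces $m(s)=m_*+o(1)$. Then $\mathbb E_N[s\langle m_*,\xi\rangle]=\Psi_N(m_*)-o(1)$, and Lemma B.5(b) shows that $s$ has distance $o(1)$ from $s_*$. Hence $s$ is $r$-stable. By Lemma B.4, its overlap with $f_I$ tends to
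$$\mathbb E[\operatorname{sign}(S)\operatorname{sign}(zS+Z)]=\mathbb E\,e(z|S|).\qquad∎$$

**Lemma B.7.** *Take a typical sequence with $\gamma=\infty$ and sets $I$ of fixed odd size $L$. For every $\varepsilon>0$ there is $r>0$ such that eventually some $r$-stable state has overlap at least $1-\varepsilon$ with $f_I$.*

*Proof.* We have $m(s)=\kappa U\mu(s)+\mathbb E_N[sR]$. By (T1) and (T2), $\|\mu(s)\|\le1+o(1)$ and $\|\mathbb E_N[sR]\|=o(\sqrt{P/D})$, uniformly in $s$. Hence
$$\frac{\|m(s)\|}{\kappa\sqrt{P/D}}=\|\mu(s)\|+o(1).$$
To leading order the energy is that of a classical network storing the features, and we can use a barrier argument as in [22].

Put $c=\mathbb E|S|/L$, and let $1_I\in\mathbb R^D$ be the indicator of $I$. By (T2), $\mu(f_I)=c\,1_I+o(1)$. Take $r=M^{-4}$ for a large integer $M$. Let $s$ differ from $f_I$ on a set $B$ of relative size between $r$ and $2r$. Then $\mu(s)=\mu(f_I)-2a$, where $a=\mathbb E_N[f_I\,x\,1_B]$.

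Since $|S|\ge1$, we have $\langle1_I,a\rangle=\mathbb E_N[|S|1_B]\ge r$. For unit $w$ we have $\mathbb E\langle w,x\rangle^4\le3$, so (T2) gives
$$\|a\|\le2rM+\sup_{\|w\|=1}\mathbb E_N\big(|\langle w,x\rangle|-M\big)_+\le5r^{3/4}+o(1).$$
Therefore
$$\|\mu(s)\|^2\le\|\mu(f_I)\|^2-4cr+100r^{3/2}+o(1).$$
For large $M$, every such state eventually has higher energy than $f_I$. A minimiser of the energy within distance $2r$ of $f_I$ thus lies within distance $r$ of it. It is $r$-stable and has overlap at least $1-2r$ with $f_I$. ∎
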